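\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\lex}{\mathrm{lex}}
\DeclareMathOperator{\supp}{supp}

\title{The size of universal test sets for Mixed Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

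\begin{document}
\maketitle

\begin{abstract}
We determine how many directions a universal test set for mixed integer linear programs
needs in the worst case. Consider $m$ equations, $n_R>m$ real variables, $p$ integer
variables, and maximal minors bounded by $\Delta$. For fixed $m$ and $p$, the answer is
$n_R^{2m}\Delta^{\rho}$ up to a power of $\log\Delta$, where $\rho=\min\{m,n_R-m\}+p-1$.
No logarithm is lost when $n_R\ge 2m$. If ties in the objective are broken
lexicographically, the exponent drops to $\min\{\rho,m+1\}$. We also give an explicit test
set, of optimal order for $n_R\ge 2m$, along which greedy augmentation takes a polynomial
number of steps. No non-degeneracy assumption is used.
\end{abstract}

\section{Introduction}

Augmentation methods move from a feasible solution to a better one along a direction taken
from a list fixed in advance, called a test set. For linear and pure integer programs, the
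circuits and the Graver basis \cite{Gra75} are finite lists that serve for every right-hand
side and every objective. Their analogue for mixed integer programs (MIPs), due to Hemmecke
\cite{Hem03}, is infinite in general. Puerto and Ruiz Alba \cite{PR25} recently constructed a
finite universal test set for MIPs with integer right-hand sides. Their theorem gives no bound
on its cardinality, and they report more than 80,000 directions for problems with two
constraints and six variables. It is natural to ask how many directions are really needed.
We answer this question up to logarithmic factors.

A test set is more useful if few augmentations lead to an optimum. Polynomial bounds on the
number of steps are known for linear and integer programs, see Hemmecke, Onn and Weismantel
\cite{HOW11} and De Loera, Hemmecke and Lee \cite{dLHL15}. The latter paper leaves the mixed
case aside for lack of a finite set of directions. The only estimate in \cite{PR25} is
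exponential.

Earlier primal approaches to MIPs include those of Henk, K\"oppe and Weismantel \cite{HKW03}
and K\"oppe and Weismantel \cite{KW03}. The idea of moving only among rational points of a
restricted form goes back to Cook et al.\ \cite{CGST86}. For instance, one may scale the real
variables by the least common multiple of all basis determinants and take a Graver basis. This
gives finiteness, but the multiple can be exponential in the largest determinant. The
\emph{length} of mixed integer directions is bounded in the works of Paat, Weismantel and
Weltge \cite{PWW20} and Brand et al.\ \cite{BKLO21}. We are not aware of earlier matching
bounds on their \emph{number}.

Our contribution is a sharp quantitative form of the theorem of \cite{PR25}. That theorem
needs a convention on ties, because no finite set can strictly improve every non-optimal
feasible point (Example~\ref{ex:ties}). We treat both natural conventions: strict improvement
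at basic-integer solutions, which is the case considered in the proof in \cite{PR25}, and
lexicographic improvement at all feasible points. Suppose that there are $m$ equations, $n_R$
real and $p$ integer variables, and that the maximal minors are at most $\Delta$ in absolute
value. For fixed $m$ and $p$, the worst-case size of a smallest universal test set is
$n_R^{2m}\Delta^{\rho}$ up to a power of $\log\Delta$. The exponents for the two conventions are
\begin{equation}\label{eq:rho}
\rho_\str=\min\{m,\,n_R-m\}+p-1,\qquad \rho_\lex=\min\{\rho_\str,\,m+1\}.
\end{equation}
For $n_R\ge 2m$, the size in the strict case is $\binom{n_R}{2m}\Delta^{m+p-1}$ up to a factor
$(m+p)^{O(m+p)}$. It is attained by an explicit list, which needs no Hilbert basis computation
and closes a fraction $1/(m+p+1)$ of the optimality gap in a single step.

Section~\ref{se:review} fixes the notation and collects the known results that we use.
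Section~\ref{se:sets} constructs the explicit test set, and Section~\ref{se:algo} analyses the
corresponding augmentation algorithm. Section~\ref{se:min} gives two further constructions and
the lower bounds, which together yield the main result, Theorem~\ref{th:main}.
Section~\ref{se:concl} lists open questions.

\section{Review of Results for Linear and Integer Programming}\label{se:review}

We keep the setting and most of the terminology of \cite{PR25}. We work with the
\concept{standard form}
\begin{equation}\tag{MIP}\label{eq:mip}
\min\{c^Tx \mid Ax=b,\ x\ge 0,\ x\in\X=\R^{n_R}\times\Z^{p}\},
\end{equation}
where $A=(A^R,A^I)\in\Z^{m\times n}$, $b\in\Z^m$, $c\in\R^n$ and $n=n_R+p$. We assume that
$A^R$ has rank $m\ge1$, that $n_R>m$, and that $A^I\ne0$. The integer $\Delta$ is an upper
bound on the absolute values of the $m\times m$ minors of $A$. Throughout,
\[
d=\min\{m,\,n_R-m\},\qquad k=m+p,\qquad K=kp .
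\]
We split vectors as $x=(x^R,x^I)$, write $I$ for the set of integer indices, and put
$\ker_\X(A)=\ker(A)\cap\X$. The \concept{real support} of $x$ is $\supp(x^R)$. Absolute values,
minima and roundings of vectors are taken entrywise, and $e_i$ denotes a unit vector.

A \concept{basis} $B$ is an invertible $m\times m$ submatrix of $A^R$, which we identify with
its set of column indices. We write $y_B(r)\in\R^{n_R}$ for $B^{-1}r$ padded with zeros. A
\concept{basic-integer solution} is a feasible solution whose real support is contained in a
basis. A \concept{slice} is the set of feasible solutions with a given integer part. We write
$x\prec_c x'$ if $(c^Tx,x_1,\dots,x_n)$ is lexicographically smaller than
$(c^Tx',x'_1,\dots,x'_n)$.

A vector $v$ is \concept{sign-compatible} with $w$ if $v_iw_i>0$ whenever $v_i\ne0$. If also
$|v|\le|w|$, we write $v\sqsubseteq w$. A sum is \concept{conformal} if every summand is
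sign-compatible with the total. If $x$ and $x+w$ are feasible and $v\in\ker_\X(A)$ satisfies
$v\sqsubseteq w$, then $x+v$ is feasible. The \concept{circuits} of $A$ are the support-minimal
nonzero vectors of $\ker(A)$ with coprime integer entries. Those with zero integer part are the
\concept{padded circuits}. We use the following standard facts.

\begin{enumerate}
\item[(F1)] The lattice $B^{-1}\Z^m$ is contained in $\frac1{\det B}\Z^m$ and consists of
$|\det B|$ cosets of $\Z^m$. By Cramer's rule, the entries of $B^{-1}A^I$ are at most
$\Delta/|\det B|$ in absolute value.

\item[(F2)] Every circuit $v$ satisfies $\|v\|_\infty\le\Delta$. For $w\in\ker(A)$, let $\dim(w)$
be the dimension of $\{v\in\ker(A)\mid\supp v\subseteq\supp w\}$. Then $w$ is a conformal sum of
at most $\dim(w)$ positive multiples of circuits. We have $\dim(w)\le p$ if the real support of
$w$ lies in one basis, and $\dim(w)\le k$ if it lies in a set of at most $2m$ columns of rank $m$.

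\item[(F3)] Suppose that no nonnegative padded circuit has negative cost. Then a feasible
solution with $s$ nonzero real entries can be turned into a basic-integer solution by at most $s$
steps along padded circuits, each decreasing for $\prec_c$. Indeed, a dependent real support
contains the support of a padded circuit $v\prec_c0$. This $v$ has a negative entry, and we follow
it until a coordinate vanishes. We call this procedure \concept{purification}.

\item[(F4)] An affine subspace of dimension $r$ contains at most $(2M+1)^r$ points $x$ of a given
translate of the integer lattice with $\|x\|_\infty\le M$, since some $r$ coordinates determine
the others.
\end{enumerate}

We also need two classical theorems. By \concept{Meyer's theorem} \cite{Mey74}, the convex hull
of the feasible set of \eqref{eq:mip} is a polyhedron. In particular, a feasible and bounded
program has a $\prec_c$-minimum, which is a vertex of this hull. By Khinchine's \concept{flatness
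theorem} (see \cite{KL88}), for each $r\ge1$ there is a constant $F_r$ with the following
property. If a nonempty compact convex set $Q\subset\R^r$ contains no point of $\Z^r$, then
$\max_Qf-\min_Qf\le F_r$ for some nonzero linear form $f$ with integer coefficients. The set $Q$
need not be full-dimensional, as one sees by thickening it slightly.

\section{Augmenting Sets for MIP}\label{se:sets}

In \cite{PR25}, a test set is required to contain a strictly improving direction at every
non-optimal feasible point. Taken literally, this is more than a finite universal set can do.

\begin{example}\label{ex:ties}
Consider the constraint $y_1+y_2-y_3+2z=1$ with $y\in\R^3_+$ and $z\in\Z_+$, and the cost
$c=(1,1,1-\varepsilon,0)$ with $0<\varepsilon<1/2$. Since $1-2z\neq0$, no basic-integer solution is
degenerate. For $\lambda\in[0,1]$, the point $x=(\lambda,1-\lambda,0,0)$ has cost $1$, while
$x'=(0,0,1,1)$ has cost $1-\varepsilon$. Every feasible point of cost less than $1$ has $z=1$ and
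$y_1+y_2<\varepsilon$. In a finite set, one direction has to serve for a sequence
$\varepsilon\to0$, so it is a positive multiple of $x'-x=(-\lambda,\lambda-1,1,1)$. A finite set
cannot contain such a multiple for every $\lambda$.
\end{example}

The proof in \cite{PR25} starts by moving to a basic-integer solution, and in the example this
move has cost zero. One may therefore ask for strict improvement only at basic-integer solutions.
Alternatively, one may break ties, as is customary for Gr\"obner bases \cite{ST97}.

\begin{definition}
Let $T\subseteq\ker(A)$. The following conditions refer to all $b\in\Z^m$ and $c\in\R^n$.
\begin{enumerate}
\item[$\bullet$] $T$ is a \concept{strict universal test set} if, for every non-optimal
basic-integer solution $x$, there are $t\in T$ and $\alpha>0$ with $x+\alpha t$ feasible and
$c^Tt<0$.
\item[$\bullet$] $T$ is a \concept{lexicographic universal test set} if, for every feasible $x$
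that is not the $\prec_c$-minimum, there are $t\in T$ and $\alpha>0$ with $x+\alpha t$ feasible and
$t\prec_c0$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pr:strlex}
A finite strict universal test set $T$ that contains the padded circuits is a lexicographic
universal test set.
\end{proposition}

\begin{proof}
Let $x'\prec_cx$ be feasible solutions. If $x$ is not basic-integer, its support contains that of
a padded circuit $v\prec_c0$, and a short step along $v$ is feasible. Otherwise, put
$c_\varepsilon=c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. For small $\varepsilon>0$, the
conditions $c_\varepsilon^Tw<0$ and $w\prec_c0$ are equivalent for all $w\in T\cup\{x'-x\}$. Now
apply the strict property to $c_\varepsilon$.
\end{proof}

\subsection{Thin vectors}

A \concept{window} is a set $U$ of $m+d$ real indices whose columns have rank $m$. Any two bases
lie in a common window, and the support of any padded circuit lies in a window. For a set $S$ of
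$m-1$ linearly independent columns of $A^R$, we define
\[
\eta_S(r)=\det(A_S,r)\quad(r\in\R^m),\qquad
h_S=\big(\eta_S(A^I_1),\dots,\eta_S(A^I_p)\big)^T\in\Z^p .
\]

\begin{definition}
A vector $w\in\ker_\X(A)$ is \concept{thin} if $\|w\|_\infty\le K\Delta$ and $w$ is not a conformal
sum of $k$ nonzero vectors of $\ker_\X(A)$.
\end{definition}

A thin vector is restricted both in its integer part and in its real part. Each restriction will
save a factor $\Delta$ in the count.

\begin{lemma}\label{le:thin}
Let $w=(q,g)$ be thin, with real support in a window $U$.
\begin{enumerate}
\item[(a)] There is a set $S\subset U$ of $m-1$ independent columns with
$|h_S^Tg|<K\|h_S\|_\infty$.
\item[(b)] Every basis $B$ contains an index $i$ with $|q_i|<K\Delta/|\det B|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the zonotope $Z=\{A^Rs\mid |s|\le|q|\}$. We claim that $KA^I_j\notin Z$ for some $j$.

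Otherwise, there are $s_1,\dots,s_p$ with $A^Rs_j=-A_j^I$ and $|s_j|\le|q|/K$. Since $A^I\ne0$,
this forces $q\ne0$. For $l=0,\dots,k-1$, put
\[
g^l=\Big\lfloor\frac{g+l\mathbf 1}{k}\Big\rfloor,\qquad
q^l=\frac qk+\sum_{j=1}^p\Big(g^l_j-\frac{g_j}k\Big)s_j .
\]
The vectors $g^l$ add up to $g$. Each $g^l_j$ is the floor or the ceiling of $g_j/k$, so $g^l$ is
sign-compatible with $g$ and $|g^l_j-g_j/k|<1$. Hence $|q^l-q/k|<|q|/k$ on $\supp q$, and $q^l$
vanishes elsewhere. Thus $q^l$ is nonzero and sign-compatible with $q$. Finally,
$A^Rq^l+A^Ig^l=0$ and $\sum_lq^l=q$. This contradicts thinness and proves the claim.

For small $\varepsilon>0$, the full-dimensional zonotope
$\sum_{i\in U}(|q_i|+\varepsilon)[-A_i,A_i]$ still misses $KA_j^I$. Each of its facets is parallel
to $m-1$ independent columns of $U$. Hence, for some $S$,
\[
K|\eta_S(A_j^I)|>\sum_{i\in U}|q_i|\,|\eta_S(A_i)|\ge|\eta_S(A^Rq)|=|h_S^Tg| ,
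\]
which gives (a). If (b) failed for $B$, then $|y_B(KA_j^I)|\le|q|$ by (F1), and so $KA_j^I\in Z$.
\end{proof}

For a basis $B$, the \concept{basic-integer directions} of \cite{PR25} are the vectors
$t_B(g)=(y_B(-A^Ig),g)$ with $g\in\Z^p$. They are exactly the elements of $\ker_\X(A)$ with real
support in $B$. Let $\G_B$ be the set of $\sqsubseteq$-minimal nonzero ones. By induction on
$\|g\|_1$, every nonzero $t_B(g)$ is a conformal sum of elements of $\G_B$. When an element
$t\in\G_B$ is decomposed as in (F2), minimality forces all multipliers to be at most $1$. Therefore
$\|t\|_\infty\le p\Delta$, and $t$ is thin because $k\ge2$.

The next lemma replaces the positive sum property of Graver bases. Its proof uses the linear
programming argument of Cook, Fonlupt and Schrijver \cite{CFS86} for the integer Carath\'eodory
theorem.

\begin{lemma}\label{le:decomp}
Let $w\in\ker_\X(A)$ have real support in a window $U$. Then $w$ is a conformal sum of one thin
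vector and at most $k$ further vectors. Each of the latter is a positive multiple of a padded
circuit, or a positive integer multiple of an element of $\G_B$ for some basis $B\subseteq U$.
\end{lemma}

\begin{proof}
As long as some padded circuit is sign-compatible with the current vector, subtract the largest
multiple of it that changes no sign. A coordinate vanishes, so $\dim(\cdot)$ decreases. After $a$
such steps we stop at a vector $w_1$ with $\dim(w_1)\le k-a$. Let $C$ be the cone of vectors of
$\ker(A)$ that are sign-compatible with $w_1$. By (F2), every nonzero vector of $C$ has nonzero
integer part. The zero vector is thin, so we may assume $w_1\ne0$.

Let $H=C\cap\bigcup_{B\subseteq U}\G_B$. The \emph{weight} of a representation
$v=\sum_{t\in H}\nu_tt$ with real $\nu\ge0$ is $\sum_t\nu_t$. Every nonzero $v=(q,g)\in C\cap\X$ has
a representation of weight at least $1$. Indeed, the polyhedron $\{q'\mid(q',g)\in C\}$ is bounded,
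and its vertices have linearly independent supports. So $v$ is a convex combination of vectors
$t_B(g)\in C$ with $B\subseteq U$, and each of these is a nonempty sum of elements of $H$.

Every representation of $w_1$ has weight at most $\|w_1^I\|_1$. Choose one of maximum weight that is
a basic solution of this linear program. It has at most $k-a$ nonzero coefficients $\nu_t$. Put
\[
w'=w_1-\sum_t\lfloor\nu_t\rfloor t=\sum_t(\nu_t-\lfloor\nu_t\rfloor)\,t\in C\cap\X .
\]
Then $\|w'\|_\infty\le kp\Delta=K\Delta$. By maximality, every representation of $w'$ has weight at
most $\sum_t(\nu_t-\lfloor\nu_t\rfloor)<k$. A conformal decomposition of $w'$ into $k$ nonzero
vectors of $\ker_\X(A)$ would give a representation of weight at least $k$. Hence $w'$ is thin.
\end{proof}

\subsection{An explicit test set}

\begin{definition}\label{de:T}
For a window $U$ and a basis $B$, we introduce the following sets.
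\begin{enumerate}
\item[$\bullet$] $G_U$ is the set of $g\in\Z^p$ such that $\|g\|_\infty\le K\Delta$ and
$|h_S^Tg|<K\|h_S\|_\infty$ for some set $S\subset U$ of $m-1$ independent columns.
\item[$\bullet$] $Y_B$ is the set of vectors $y=y_B(r)$, $r\in\Z^m$, such that all entries of $y$ lie
in $[0,K\Delta+1)$ and $y_i<K\Delta/|\det B|+1$ for some $i\in B$.
\end{enumerate}
The set $\T$ consists of the padded circuits and of all vectors
\begin{equation}\label{eq:T}
\big(y_{B'}(A^Ry-A^Ig)-y,\ g\big),
\end{equation}
where $U$ is a window, $B,B'\subseteq U$ are bases, $y\in Y_B$ and $g\in G_U$.
\end{definition}

\begin{theorem}\label{th:T}
The set $\T$ satisfies
\[
|\T|\le\binom{n_R}{m+d}\,(256K)^k\,\Delta^{k-1}.
\]
If $x$ is a basic-integer solution and $x'$ is a feasible solution with $c^Tx'<c^Tx$, then there are
$t\in\T$ and $\alpha>0$ such that $x+\alpha t$ is feasible and
\[
\alpha\,c^Tt\le\frac{c^Tx'-c^Tx}{k+1}.
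\]
In particular, $\T$ is a strict and a lexicographic universal test set.
\end{theorem}

\begin{proof}
We first count. Fix $S$ and an index $j$ at which $|h_S|$ is largest. Once the other entries of $g$
are chosen, there are at most $2K$ values for $g_j$. So $S$ contributes at most
$2K(2K\Delta+1)^{p-1}\le(3K)^p\Delta^{p-1}$ vectors to $G_U$. Counting in each coset given by (F1),
and using $K\ge2$, we get
\[
|Y_B|\le m\,|\det B|\Big(\frac{K\Delta}{|\det B|}+2\Big)(K\Delta+1)^{m-1}\le m(2K\Delta)^m .
\]
A window contains at most $64^m$ triples $(B,B',S)$ and supports at most $2\cdot4^m$ padded
circuits. The bound on $|\T|$ follows.

Now let $x$ and $x'$ be as in the statement. If some nonnegative padded circuit has negative cost, a
long step along it suffices, so assume that there is none. By (F3), we may take $x'$ to be
basic-integer. Let $U$ be a window containing a basis $B$ of $x$ and a basis of $x'$. Apply
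Lemma~\ref{le:decomp} to $x'-x$. Some summand $w=(q,g)$ satisfies $c^Tw\le c^T(x'-x)/(k+1)$, and
$x+w$ is feasible.

If $w$ is a multiple of a padded circuit, we are done. The same holds if $w$ is a multiple of an
element of some $\G_{B'}$. That element is thin, so by Lemma~\ref{le:thin}(a) it has the form
\eqref{eq:T} with $y=0$.

Suppose finally that $w$ is thin, so that $g\in G_U$. Put $q^-=\max\{-q,0\}$, and let $y$ be the
vector with $x^R-y\in\Z^{n_R}$ and $q^-\le y<q^-+\mathbf 1$. Since $x^R\ge q^-$, we have
$0\le y\le x^R$, and so $y$ is supported in $B$. Moreover, $A^Ry\in\Z^m$, because $A^Rx^R=b-A^Ix^I$.
By Lemma~\ref{le:thin}(b), $y\in Y_B$. The linear program
\[
\min\{(c^R)^Ty'\mid A^Ry'=A^Ry-A^Ig,\ y'\ge0,\ \supp y'\subseteq U\}
\]
is bounded, and $y+q$ is feasible for it. Let $y'$ be a basic optimal solution. Then $t=(y'-y,g)$ has
the form \eqref{eq:T} and satisfies $c^Tt\le c^Tw$. The point $x+t=(x^R-y+y',\,x^I+g)$ is feasible.

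The last assertion follows from Proposition~\ref{pr:strlex}.
\end{proof}

\section{The augmentation algorithm}\label{se:algo}

Theorem~\ref{th:T} allows us to use the deepest-descent rule of \cite{HOW11,dLHL15}, provided that we
return to a basic-integer solution after each step.

\begin{algorithm}[ht]
\caption{Greedy augmentation}\label{alg:greedy}
\begin{algorithmic}[1]
\State \textbf{input} a bounded program \eqref{eq:mip}, the set $\T$ and a feasible solution $x$.
\State \textbf{output} an optimal solution.
\State purify $x$
\While{there are $t\in\T$ and $\alpha>0$ with $x+\alpha t$ feasible and $c^Tt<0$}
\State choose such a pair with $\alpha\,c^Tt$ minimum
\State $x\gets x+\alpha t$
\State purify $x$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:steps}
Let $c\in\Z^n$, and let $\gamma$ be the difference between the initial and the optimal objective
values. Algorithm~\ref{alg:greedy} finds an optimal solution after at most
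\[
n_R+(3m+1)\big\lceil(k+1)\ln(1+\Delta^2\gamma)\big\rceil
\]
steps along directions of $\T$, purification steps included.
\end{theorem}

\begin{proof}
For each $t$ with $c^Tt<0$, the feasible step lengths $\alpha\ge0$ form a compact set, so the minimum
in the algorithm exists. By Theorem~\ref{th:T}, the gap after $r$ iterations is at most
$\gamma\exp(-r/(k+1))$. The optimum is attained at a basic-integer solution, and by (F1) two distinct
objective values of basic-integer solutions differ by at least $1/\Delta^2$. So the gap is zero once
$r\ge(k+1)\ln(1+\Delta^2\gamma)$.

The first purification takes at most $n_R$ steps. Every element of $\T$ has at most $2m$ nonzero real
entries, so each later purification takes at most $3m$ steps.
\end{proof}

\begin{remark}
The number of steps is polynomial in the encoding length of the program and of the initial solution.
The running time need not be, since each iteration searches $\T$. Listing $\T$ only requires matrix
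inversion and the enumeration of lattice points in boxes.
\end{remark}

\section{Building test sets of minimum size}\label{se:min}

We will see that $\T$ has the optimal order among strict test sets when $n_R\ge2m$. We first give two
smaller sets, one for $n_R<2m$ and one for the lexicographic convention. Unless stated otherwise, the
constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$ and $p$.

\subsection{Primitive pairs}

\begin{definition}
Let $x\neq x'$ be basic-integer solutions for the same right-hand side $b\in\Z^m$, with
$\min\{x,x'\}<\mathbf 1$. The pair $(x,x')$ is \concept{primitive} if $0$ and $x'-x$ are the only
vectors $w\in\ker_\X(A)$ with $-x\le w\le x'$. The set $\PP$ consists of the padded circuits and of
the differences $x'-x$ of all primitive pairs.
\end{definition}

\begin{lemma}\label{le:Ptest}
The set $\PP$ is a strict universal test set.
\end{lemma}

\begin{proof}
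Let $x$ be a non-optimal basic-integer solution that no padded circuit improves. By (F2), $x$ is
optimal in its slice, and $c$ is bounded below on every slice. Among the slices that contain a
strictly better point, choose one whose integer part is closest to $x^I$ in the $1$-norm. Let
$\tilde c$ be the indicator vector of the real indices outside $\supp x$. Let $x'$ be a vertex of the
chosen slice that minimizes $(c^Tx',\tilde c^Tx')$ lexicographically. Put $t=x'-x$ and
$s=\lfloor\min\{x,x'\}\rfloor$. It suffices to show that $(x-s,x'-s)$ is primitive.

Let $w\in\ker_\X(A)$ satisfy $-(x-s)\le w\le x'-s$. Then $t-w$ satisfies the same inequalities, both
$x+w$ and $x+t-w=x'-w$ are feasible, and $w^I\sqsubseteq t^I$. One of $w$ and $t-w$ has negative cost.
By the choice of the slice, $w^I\in\{0,t^I\}$. Exchanging $w$ and $t-w$ if necessary, assume $w^I=0$.
Then $c^Tw\ge0$. If $w\ne0$, then also $\tilde c^Tw>0$, because the real support of $x$ is independent
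and $x+w\ge0$. In that case $x'-w$ contradicts the choice of $x'$. Hence $w=0$.
\end{proof}

\begin{lemma}\label{le:Pcount}
We have $|\PP|=O\big(n_R^{2m}\,\Delta^{d+p-1}\log^{2m+p}(2\Delta)\big)$.
\end{lemma}

\begin{proof}
There are $O(n_R^{m+1})$ padded circuits. Fix two bases $B$ and $B'$, and consider the primitive pairs
$(x,x')$ with real supports in $B$ and $B'$, respectively. For such a pair we write
\[
t=x'-x,\qquad g=t^I,\qquad a=x+x',\qquad \varphi=\min\{x,x'\}.
\]
Let $E$ be the space of vectors of $\ker(A)$ with real support in $B\cup B'$. Its dimension is
$\kappa=|B\setminus B'|+p\le d+p$. A vector of $E$ is determined by its entries on
$(B\setminus B')\cup I$, and also by its entries on $(B'\setminus B)\cup I$. On both index sets we have
$\varphi_i=0$ and $|t_i|=a_i$.

We have $g\neq0$, since otherwise $t/2$ would contradict primitivity. Primitivity also forces the
multipliers of $t$ in (F2) to be at most $1$, so $\|t\|_\infty\le k\Delta$. By (F1), the nonzero entries
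of $a=|t|+2\varphi$ lie in $[1/\Delta,k\Delta+2]$. Let $\omega$ be obtained by rounding each nonzero
entry of $a$ down to an integer power of $2$, so that $\omega\le a\le2\omega$. There are
$O(\log^{2m+p}(2\Delta))$ possible vectors $\omega$. We fix one, and show that the corresponding pairs
have $O(\Delta^{\kappa-1})$ distinct differences.

We will repeatedly use the following observation. Since $t=-x$ on $B\setminus B'$,
\begin{equation}\label{eq:fixg}
\text{for given $g$ and given $x^R$ modulo $\Z^{n_R}$, there are $O(\Delta^{\kappa-p})$ differences $t$.}
\end{equation}

\emph{Step 1: a flat direction.} Let $P=\{w^I\mid w\in E,\ |w|\le\omega\}$, a compact convex set that is
symmetric about $0$. If $w\in E$ and $|w|\le\omega/4$, then $-x\le t/2+w\le x'$. Moreover,
$t/2+w\notin\{0,t\}$, as one sees at an index where $g$ is nonzero. Hence $g/2+P/4$ contains no integer
point. By the flatness theorem, there is a nonzero integer linear form $f$ with $|f|\le 2F_p$ on $P$. We
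fix one such form for all our pairs. Since $g\in2P$, we have $|f(g)|\le4F_p$, and we may restrict
ourselves to pairs with a given value of $f(g)$. If $\kappa=1$, this value determines $t$. So assume
$\kappa\ge2$, and put
\[
V=\{w\in E\mid f(w^I)=0\},\qquad P_0=P\cap\ker f,\qquad\Lambda=\Z^p\cap\ker f .
\]
The space $V$ has dimension $\kappa-1$. We also put
\[
\lambda=\frac{\Delta}{\max\{|\det B|,|\det B'|\}}\ge1,\qquad C=16F_p .
\]

\emph{Step 2: a covering radius.} Call $\theta\in(0,1/8]$ \emph{admissible} if
$\Lambda+\theta P_0=\ker f$. Suppose that $p\ge2$ and that $\theta$ is not admissible. Then a translate
of $\theta P_0$ in $\ker f$ misses $\Lambda$. The flatness theorem gives a nonzero linear form on
$\ker f$ that is integer on $\Lambda$ and $O(1/\theta)$ on $P_0$. Any two of our vectors $g$ differ by an
element of $\Lambda\cap4P_0$. Hence they lie on $O(1/\theta)$ affine subspaces of dimension $p-2$, and by
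(F4)
\begin{equation}\label{eq:numg}
\text{the number of vectors $g$ is }O(\Delta^{p-2}/\theta).
\end{equation}
If $1/8$ is not admissible, then \eqref{eq:fixg}, \eqref{eq:numg} and (F1) give
$O(\Delta^{p-2}\cdot\Delta\cdot\Delta^{\kappa-p})$ differences, as required. Otherwise, let $\theta$ be
the smallest admissible number among $1/8,1/16,\dots$, which exists because $P_0$ is bounded. As
$\theta/2$ is not admissible, \eqref{eq:numg} holds for this $\theta$.

If $p=1$, then $\ker f=\{0\}$ and every $\theta$ is admissible. In this case we choose $\theta$ with
$C\theta\lambda<1/\Delta$.

\emph{Step 3: a small coordinate.} Call an index $i$ \emph{active} if $w_i$ does not vanish identically
on $V$. We claim that every pair has an active index $i$ with
\begin{equation}\label{eq:small}
a_i\le C\lambda\qquad\text{and}\qquad\varphi_i\le C\theta\lambda .
\end{equation}
Choose $j$ with $f(e_j)\ne0$, and let $B_0\in\{B,B'\}$ have the larger absolute determinant. Put
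$s=\frac{f(g)}{f(e_j)}\,t_{B_0}(e_j)$. Then $t-s\in V$, and $\|s\|_\infty\le C\lambda/4$ by (F1). Since
$\theta$ is admissible, there is $r\in V$ with $|r|\le\theta\omega$ such that
\[
w=2\theta(t-s)+r\in V\cap\X .
\]
Suppose that the claim fails. Then every active $i$ satisfies $a_i>2|s_i|$ or $\varphi_i>4\theta|s_i|$.
In either case,
\[
|w_i-2\theta t_i|\le2\theta|s_i|+\theta a_i<2\theta a_i+\varphi_i/2 .
\]
On the other hand,
\[
x+2\theta t=2\theta a+(1-4\theta)x\qquad\text{and}\qquad x'-2\theta t=2\theta a+(1-4\theta)x'
\]
are both at least $2\theta a+\varphi/2$. As $w_i=0$ for inactive $i$, we obtain $-x\le w\le x'$. Since
$V\ne\{0\}$, some $i\in(B\setminus B')\cup I$ is active. There $\varphi_i=0$ and $|t_i|=a_i$, so
$0<|w_i|<4\theta a_i<|t_i|$. Thus $w\notin\{0,t\}$, which contradicts primitivity.

\emph{Step 4: counting.} Fix an active index $i$, and consider the pairs that satisfy \eqref{eq:small}
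and $x_i\le x'_i$. The pairs with $x'_i\le x_i$ are counted in the same way, with the roles of $(x,B)$
and $(x',B')$ exchanged. Thus $0\le x_i\le C\theta\lambda$ and $0\le x_i'\le C\lambda$.

Suppose first that $x_i$ has the same value in all these pairs. There are at most $|\det B'|$ choices for
$(x')^R$ modulo $\Z^{n_R}$, and then $O(\lambda)$ choices for $x'_i$. After these choices, both $f(g)$ and
$t_i$ are fixed. As $i$ is active, $t$ lies in an affine subspace of $E$ of dimension $\kappa-2$. Its
entries on $(B'\setminus B)\cup I$ lie in a fixed translate of $\Z^\kappa$. By (F4), the number of
differences is
\[
O(|\det B'|\,\lambda\,\Delta^{\kappa-2})=O(\Delta^{\kappa-1}).
\]

Suppose now that $x_i=\varphi_i$ takes at least two values. Then $i\in B$. The $i$-th coordinate maps
$B^{-1}\Z^m$ onto $\frac1N\Z$ for some divisor $N\ge1$ of $\det B$, and we must have
$1/N\le C\theta\lambda$. This excludes $p=1$, by the choice of $\theta$. The coordinate $x_i$ takes at most
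$C\theta\lambda N+1\le2C\theta\lambda N$ values. Each value is compatible with $|\det B|/N$ cosets of
$\Z^m$ in $B^{-1}\Z^m$. So there are at most $2C\theta\lambda|\det B|\le2C\theta\Delta$ choices for $x^R$
modulo $\Z^{n_R}$. By \eqref{eq:fixg} and \eqref{eq:numg}, the number of differences is
\[
O\big(\theta\Delta\cdot\Delta^{p-2}\theta^{-1}\cdot\Delta^{\kappa-p}\big)=O(\Delta^{\kappa-1}).
\]
Summing over $i$, $f(g)$, $\omega$, $B$ and $B'$ completes the proof.
\end{proof}

\subsection{Breaking ties}

Under the lexicographic convention, it is enough to use differences of vertices of mixed integer hulls,
up to a change in one integer variable. These can be counted through their right-hand sides, so the
exponent no longer grows with $p$.

\begin{definition}
Let $V(b)$ be the vertex set of the convex hull of the feasible set of \eqref{eq:mip}. Put
$L=(2m+p)(k\Delta+1)$ and
\[
\RR=\Z^m\cap\{A\xi\mid\xi\in\R^n,\ \|\xi\|_1\le L\},\qquad
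\Sigma=\{0\}\cup\{2^je_i\mid i\in I,\ j\in\Z_+,\ 2^j\le k\Delta\}.
\]
The set $\VV$ consists of the circuits of $A$ and of all vectors $v'-v-s$, where $s\in\Sigma$, both $b$ and
$b+As$ lie in $\RR$, $v\in V(b)$ and $v'\in V(b+As)$.
\end{definition}

We count vertices by the reflection argument of Hayes and Larman \cite{HL83}; see \cite{CHKM92} for general
polyhedra and \cite{HiOW15} for mixed integer hulls. Counting right-hand sides with a submatrix of maximum
determinant is also a known device, see \cite{GSMP24}.

\begin{theorem}\label{th:V}
The set $\VV$ is a lexicographic universal test set, and
\[
|\VV|=O\big(n_R^{2m}\,\Delta^{m+1}\log^{2k+1}(2\Delta)\big).
\]
If the program is bounded, then every feasible solution is joined to the $\prec_c$-minimum by a feasible
$\prec_c$-decreasing walk along $\VV$ with at most $n_R+3k+p\log_2(k\Delta)$ steps.
\end{theorem}

\begin{proof}
Let $M$ be an $m\times m$ submatrix of $A$ of maximum absolute determinant. The entries of $M^{-1}A$ lie in
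$[-1,1]$, so $\|M^{-1}b\|_\infty\le L$ for $b\in\RR$. Since $M^{-1}\Z^m$ consists of at most $\Delta$ cosets
of $\Z^m$,
\begin{equation}\label{eq:rhs}
|\RR|\le\Delta(2L+1)^m=O(\Delta^{m+1}).
\end{equation}

Let $b\in\RR$ and $v\in V(b)$. Then $v$ is basic-integer, since otherwise one could move from $v$ in both
directions along a padded circuit. Write $v=\bar v+w$, where $\bar v$ is a convex combination of vertices of
the linear relaxation and $w\in\ker(A)$ is nonnegative. By Cramer's rule, $\|\bar v\|_\infty\le L\Delta$. By
(F2), $w$ is a positive combination of at most $p$ nonnegative circuits. The multipliers are smaller than
$1$, since otherwise a circuit could be both added to and subtracted from $v$. So the nonzero entries of $v$
lie in $[1/\Delta,(L+p)\Delta]$.

Suppose that two distinct vertices $v,v'$ have the same support, and that
$\lfloor\log_2v_i\rfloor=\lfloor\log_2v_i'\rfloor$ on it. Then $2v-v'$ is feasible, which is impossible as
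$v$ is a vertex. Hence $|V(b)|=O(n_R^m\log^k(2\Delta))$. Together with \eqref{eq:rhs} and
$|\Sigma|=O(\log(2\Delta))$, this gives the bound on $|\VV|$.

If the program is unbounded, some nonnegative circuit has negative cost and improves every feasible
solution. So assume that it is bounded. Then the programs with the same $c$ and any other right-hand side
are bounded too. Let $x^*$ be the $\prec_c$-minimum and let $x$ be feasible. We construct the walk; its first
step proves the test set property.

First purify $x$, in at most $n_R$ steps. Next write $x^*-x=\sum_i\lambda_iw^i$ as a conformal combination
of at most $k$ circuits, and add the nonzero vectors $\lfloor\lambda_i\rfloor w^i$ to $x$ one at a time. Each
of them is $\prec_c0$, because $x^*-\lfloor\lambda_i\rfloor w^i$ is feasible. The new point, again called
$x$, has at most $2m$ nonzero real entries and satisfies $\|x-x^*\|_\infty\le k\Delta$.

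Put $\bar x=\lfloor\min\{x,x^*\}\rfloor$ and $(y,z)=x-\bar x$. Then $\|(y,z)\|_1\le L$ and
$\|z\|_\infty\le k\Delta$. Binary expansion gives $(0,z)=s^1+\dots+s^N$ with $s^l\in\Sigma$ and
$N\le p(1+\log_2(k\Delta))$. The right-hand sides
\[
b^l=A^Ry+A(s^1+\dots+s^l),\qquad l=0,\dots,N,
\]
lie in $\RR$ and define feasible programs. Let $v^l\in V(b^l)$ be their $\prec_c$-minima.

Purifying $(y,0)$ takes at most $2m$ steps, which are also feasible from $x$. It ends at a point $(y',0)$
that is a vertex of the linear relaxation for $b^0$, so $(y',0)\in V(b^0)$. Now apply the vectors
\[
v^0-(y',0),\quad v^1-v^0-s^1,\quad\dots,\quad v^N-v^{N-1}-s^N ,
\]
omitting those that are zero. They belong to $\VV$, and they are $\prec_c0$ by the minimality of the $v^l$.
The points visited are $\bar x+v^l+s^{l+1}+\dots+s^N$, and these are feasible. Since $x^*-\bar x$ is feasible
for $b^N$, the last point $\bar x+v^N$ equals $x^*$. The number of steps is at most
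$n_R+k+2m+1+N\le n_R+3k+p\log_2(k\Delta)$.
\end{proof}

The length of this walk does not depend on $b$ or $c$. Unlike Theorem~\ref{th:steps}, however, this is only
an existence statement, since the construction uses $x^*$.

\subsection{Optimality}

As in Example~\ref{ex:ties}, a direction is unavoidable if it joins two solutions that are almost tied while
everything else is worse. For pure integer programs, this principle underlies the description of universal
Gr\"obner bases by edges in \cite{ST97}. We produce many such pairs from the gaps of the numerical semigroup
generated by $\Delta-1$ and $\Delta$.

\begin{lemma}\label{le:lower}
Let $n_R>m\ge1$, $p\ge1$ and $\Delta\ge3$, and put $\ell=\max\{1,\lfloor n_R/(2m)\rfloor\}$. There is a matrix
$A$ of this format, with minors bounded by $\Delta$, for which every strict universal test set has at least
\[
\ell^{2m}\binom{\Delta-3+\rho}{\rho}
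\]
elements, where $\rho=\rho_\str$. There is also such a matrix for lexicographic test sets, with
$\rho=\rho_\lex$. Both statements remain true if only integer objectives are considered.
\end{lemma}

\begin{proof}
In the strict case, and whenever $p=1$, put $r=d$. In the lexicographic case with $p\ge2$, put
$r=\min\{m,d+p-2\}$. Let $p'=p-(r-d)$ and $h=(\Delta-1,\Delta,\dots,\Delta)\in\Z^{p'}$. The columns of $A$ are
as follows.
\begin{enumerate}
\item[$\bullet$] The real columns are $\ell$ copies of each of $e_1,\dots,e_m,-e_1,\dots,-e_d$, and further
copies of $e_1$ up to a total of $n_R$. Note that $\ell=1$ unless $d=r=m$.
\item[$\bullet$] The integer columns are $-e_{d+1},\dots,-e_r$, and $h_j(e_1+\dots+e_r)$ for $j=1,\dots,p'$.
We call the variables of these last $p'$ columns the $\zeta$-part.
\end{enumerate}
A nonsingular submatrix uses at most one of the last $p'$ columns, and its other columns are signed unit
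vectors. Hence all minors are at most $\Delta$ in absolute value.

Choose $\zeta\in\Z_+^{p'}$ with $\zeta_1=0$, and $\beta\in\Z^r_+$, such that
$\|\zeta\|_1+\|\beta\|_1\le\Delta-3$. In the lexicographic case, require also $\zeta_j=0$ for $j\ge3$. In every
case there are $\rho$ free entries, so there are $\binom{\Delta-3+\rho}{\rho}$ choices. For each $i\le r$,
select one column $e_i$ and one column $-e_i$. There are at least $\ell^{2m}$ selections. Put
\[
J=\|\zeta\|_1,\qquad\zeta'=(J+1,0,\dots,0),\qquad
\sigma=h^T\zeta=J\Delta,\qquad\sigma'=h^T\zeta'=(J+1)(\Delta-1).
\]
Let $b_i=\sigma+1+\beta_i$ for $i\le r$, and $b_i=0$ for $i>r$. Then $\sigma<b_i<\sigma'$ for $i\le r$. A vector
$\xi\in\Z_+^{p'}$ with $\|\xi\|_1\le J$ has $h^T\xi\le\sigma$. Any other has $h^T\xi\ge\sigma'$, with equality
only for $\xi=\zeta'$.

Let $x$ have $\zeta$-part $\zeta$, value $b_i-\sigma$ on each selected column $e_i$, and zeros elsewhere. Let
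$x'$ have $\zeta$-part $\zeta'$, value $\sigma'-b_i$ on each selected column $-e_i$, and zeros elsewhere. Both
are basic-integer solutions. For rational $\varepsilon\ge0$, define $c_\varepsilon$ by giving the costs
\[
\frac1{b_i-\sigma}\quad\text{and}\quad\frac{1-\varepsilon}{\sigma'-b_i}
\]
to the selected columns $e_i$ and $-e_i$, respectively, and cost $2$ to all other signed unit columns. The
$\zeta$-part has cost $0$, except that in the lexicographic case its entries with $j\ge3$ have cost $1$. Then
$c_\varepsilon^Tx=r$ and $c_\varepsilon^Tx'=(1-\varepsilon)r$.

Let $\varepsilon>0$ be small, and consider a feasible point with $\zeta$-part $\xi$. If $h^T\xi>\sigma'$, its
cost exceeds $r$. If $h^T\xi\le\sigma$, its cost is at least $r$. In the lexicographic case, equality here forces
$h^T\xi=J\Delta$, $\|\xi\|_1\le J$ and $\xi_j=0$ for $j\ge3$, so that $\xi=\zeta$ and the point is $x$ itself.
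Under either convention, therefore, every improvement of $x$ has $\zeta$-part $\zeta'$.

In a finite test set, one direction $t$ improves $x$ for a sequence $\varepsilon\to0$. The step length $\alpha$
is determined by $\zeta'-\zeta$, so it does not depend on $\varepsilon$. Hence $x+\alpha t$ has $\zeta$-part
$\zeta'$ and satisfies $c_0^T(x+\alpha t)\le r$. The only such feasible point is $x'$, so $\alpha t=x'-x$.

The vector $x'-x$ determines $\zeta$, $\beta$ and the selected columns. Its $\zeta$-part has coordinate sum $1$.
So different choices require different directions $t$. Finally, each $c_\varepsilon$ can be scaled to an integer
vector.
\end{proof}

We can now state the main result. Let $\tau_\str(m,n_R,p,\Delta)$ be the smallest number $\tau$ such that every
matrix of this format, with maximal minors bounded by $\Delta$, has a strict universal test set with at most
$\tau$ elements. Define $\tau_\lex$ in the same way.

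\begin{theorem}\label{th:main}
Let $n_R>m\ge1$, $p\ge1$ and $\Delta\ge3$, and let $\rho_\str$ and $\rho_\lex$ be as in \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] For $\ast\in\{\str,\lex\}$, with constants depending only on $m$ and $p$,
\[
\Omega\big(n_R^{2m}\Delta^{\rho_\ast}\big)\le\tau_\ast(m,n_R,p,\Delta)
\le O\big(n_R^{2m}\Delta^{\rho_\ast}\log^{2k+1}\Delta\big).
\]
\item[(b)] If $n_R\ge2m$, then, with absolute constants,
\[
k^{-O(k)}\binom{n_R}{2m}\Delta^{m+p-1}\le\tau_\str(m,n_R,p,\Delta)
\le k^{O(k)}\binom{n_R}{2m}\Delta^{m+p-1},
\]
and the upper bound is attained by the set $\T$ of Definition~\ref{de:T}.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{le:lower}, because $\ell\ge n_R/(4m)$ and
$\binom{\Delta-3+\rho}{\rho}\ge(\Delta/3)^\rho/\rho!$. In (a), the upper bound for $\tau_\str$ follows from
Lemmas~\ref{le:Ptest} and~\ref{le:Pcount}. For $\tau_\lex$ we take the smaller of $\PP$ and $\VV$, using
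Proposition~\ref{pr:strlex} and Theorem~\ref{th:V}. The upper bound in (b) is Theorem~\ref{th:T}.
\end{proof}

The theorem also settles the exponent for programs with upper bounds $x\le u$, where $u\in\Z^n$ varies together
with $b$ and $c$. Here a solution is called basic-integer if the real variables strictly between their bounds
have linearly independent columns.

\begin{corollary}
With upper bounds, and under either convention, the worst-case size of a smallest universal test set lies
between $\Omega(\Delta^{n-m-1})$ and $\Delta^{n-m-1}(\log\Delta)^{O(1)}$ for $\Delta\ge3$. The constants depend
only on $n$.
\end{corollary}

\begin{proof}
Adding real slack variables gives a program in standard form with matrix
$\left(\begin{smallmatrix}A&0\\ \mathrm{Id}&\mathrm{Id}\end{smallmatrix}\right)$. It has the same basic-integer
solutions and, up to sign, the same nonzero maximal minors. It has $m+n$ rows and $n_R+n$ real columns, so
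$\rho_\str=n_R-m+p-1=n-m-1$. This gives the upper bound.

For the lower bound, use $m-1$ rows to fix $m-1$ real variables at zero. On the other variables, impose
$x_1+\dots+x_{n-m}+\Delta z=\Delta$ with $z$ integer. Take the upper bounds $(\beta,1)$, where
$\beta\in\Z_+^{n-m}$ and $\|\beta\|_1=\Delta$. The only feasible points are $(\beta,0)$ and $(0,1)$. So the
objective $-z$ requires each of the $\binom{\Delta+n-m-1}{n-m-1}$ directions $(-\beta,1)$.
\end{proof}

\section{Concluding remarks}\label{se:concl}

We have determined the exponent of $\Delta$ in the worst-case size of a universal test set for MIP, for every
format with $n_R>m$ and under both conventions on ties. For $n_R\ge2m$, a strict test set of the optimal order
also guarantees a polynomial number of greedy augmentations.

Two questions remain open. First, we do not know which of the logarithmic factors in Theorem~\ref{th:main}(a)
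are necessary. Second, we have not shown that the smaller sets $\PP$ and $\VV$ admit a simple pivot rule with a
polynomial number of steps. For $\VV$, Theorem~\ref{th:V} shows that short walks exist.

\end{document}
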